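# THE WORK–CALL FRONTIER OF LOOPED TRANSFORMERS: A SHORT PROOF BY POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped Transformer spends test-time compute by applying one block repeatedly to an array of rows. Anonymous (2026) determined how many calls to this block are needed for parity under hard attention, given limits on work, rows, and the imbalance of row costs. Their theorem assumes that each row retains only constantly many input-dependent bits, and its proof relies on the criticality theorem for bounded-depth formulas. We give an elementary, self-contained proof. Its main step is that attending to $q$ sources multiplies a probabilistic degree over $\mathbb F_3$ by $O(\log^3 q)$, however much information the sources hold. The assumption on retained data is therefore unnecessary, which settles the case left open in that paper. The matching loop has one layer, two heads, and one retained bit per row.

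## 1 INTRODUCTION

A looped Transformer can use fewer calls by doing more work in each call. The main theorem of Anonymous (2026, Theorem 8), hereafter *the source paper*, gives the optimal trade-off for parity. It allows randomization, adaptive stopping, input-dependent routing, and a contextual input encoder.

**From formulas to degree.** The original lower bound compiles a loop into a Boolean formula. The size of that formula depends on how many values a row can take. The proof must therefore track alphabets within a call, reset them between calls, and enumerate the ways of distributing work among stages. We measure a row by the largest degree of the indicator of any one of its values. Adding polynomials does not raise their degree, so the numbers of values, routes, and work distributions never enter.

**Main findings.** We prove the whole frontier (Theorem 3) without invoking any lemma of the source paper or any circuit lower bound.

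1. **One estimate for both logarithmic terms.** A degree bound for a maximum (Lemma 11) gives both the work-dependent term and the floor $\log n/\log\log n$. It applies to unrestricted numerical records.
2. **A direct treatment of the encoder.** The capacity term needs a restriction that makes the encoder local. One linear recurrence and Markov's inequality provide it (Lemma 5).
3. **One construction for all budgets.** A loop that devotes one row to each gate of a NOR circuit attains the bound (Proposition 8).

**Scope and limitations.** The results concern unique hard attention. We do not revisit the source paper's simulations or experiments.

## 2 RELATED WORK

The only earlier proof of the frontier that we know is the one in the source paper. Table 1 compares it with ours.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Encoder | Cited depth-reduction lemma (Amiri et al., 2025) | First-moment argument |
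| Capacity term | Query simulation | Same argument, reproved |
| Work term | Formula templates, alphabet projections, criticality (Harsha et al., 2023), switching lemma | Degree of a maximum, dimension count |
| Call floor | Separate circuit compilation, sensitivity bound (Rossman, 2018) | Included in the work term |
| Adaptive costs | Partial evaluation under enumerated ceilings | One decision tree |
| Construction | Factorial prefix, capped tail, separate binary loop | One NOR circuit |
| Retained data | Fixed alphabet | Unrestricted |

**Polynomial methods.** Random linear forms and the dimension count for parity are due to Razborov (1987) and Smolensky (1987). The closest technique is that of Rossman & Srinivasan (2017), who keep the error constant throughout a formula and reduce it just before each gate. We use the same idea. Kardeş & Rossman (2026) obtain related fan-in bounds by a top-down argument. Measuring a processor's state by the degrees of its value indicators comes from parallel lower bounds (Dietzfelbinger et al., 1994). Expressing attention through pairwise comparisons follows Hao et al. (2022) and the source paper. Our contribution is to combine these ideas so that record size and adaptive costs need no separate accounting.

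**Restrictions.** Hahn (2020) neutralized a head by fixing its best attainable source. Amiri et al. (2025) strengthened his restriction lemma and can leave any fixed fraction below one of the inputs free. We need only some positive fraction. Lovett et al. (2020) showed that randomly restricted decision lists of bounded width have bounded expected size. The case needed here follows from a recursion like that for decision trees in Rossman (2021).

**Ideas retained from the source paper.** We reuse its query simulation, its truncation of expected budgets, and, in the construction, its strided accumulators, truth-table modules, and partial padding. Each is proved here in the form needed.

## 3 THE COMPUTATIONAL MODEL

We restate the model of the source paper. The input is $x\in\{0,1\}^n$ with $n$ sufficiently large, and logarithms are binary unless marked. Constants may depend on the fixed architecture caps, the cost constant $a_0$, and the error bound $\delta<1/2$.

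### 3.1 LOOPS AND BUDGETS

**Definition 1 (Loop).** A loop operates on finite-valued *records* as follows.

- *Encoding.* A deterministic hard-attention encoder of bounded depth and head count runs on $O(n)$ positions, each embedding at most one input bit. It supplies $O(n)$ frozen records and the initial records of $m\le n$ mutable *rows*. Each of these is a function of boundedly many encoder activations at fixed positions.
- *Updating.* A *call* has at most $L$ *stages*, each of which rewrites all rows simultaneously. A row's *context* consists of its own record and at most $d_0$ designated controller records. For each of at most $H$ heads, the context determines a list of slots pointing to frozen or previous-stage records. A slot's eligibility and score depend on the context and the record in that slot. The head returns the identity and record of its best eligible source under a fixed tie order, or a default if there is none. The new record is a function of the context and the head outputs.
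- *Stopping.* Initially and after each stage, boundedly many designated records determine whether to halt and what to answer.

Rules after encoding may also depend on the row, the stage, input-independent metadata, and a random tape independent of $x$.

An *admitted* loop implements these rules with a shared constant-width hard-attention/ReLU block, $O(\log n)$-bit records, and $O(n\log n)$ stored and program bits. A head is either a *scan* of a list or a one-slot *gather*. The score $2pj-j^2$ certifies a gather at address $p$, clamped to an interval. Only the construction needs these further conditions.

**Definition 2 (Budgets and optimum).** Let $a_{si}$ be one plus the number of slots of row $i$ at stage $s$, counting masked and repeated slots. The work $C$ counts all word operations, including preparation, and satisfies $C\ge a_0\sum_{s,i}a_{si}$ for a fixed $a_0>0$. The *imbalance* is at most $\kappa$ if every stage satisfies
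$$m\max_i a_{si}\le\kappa\sum_i a_{si}.$$
A loop has *payload* $\beta$ if, initially and after every call, each row consists of input-independent metadata and one of at most $2^\beta$ prescribed data values. The value $\beta=\infty$ imposes no condition.

Let $R$ count the calls begun, and put $\bar R=\max_x\mathbb E R(x)$. A loop *computes parity* if on every input it halts almost surely and errs with probability at most $\delta$. Define $R^*_{\beta,\kappa}(n,B;M)$ as the infimum of $\bar R$ over admitted parity loops with payload $\beta$, imbalance at most $\kappa$, at most $M$ rows, and expected work at most $B$ on every input.

### 3.2 ATTENTION AS A MAXIMUM

Fix the tape, a stage, and a row with context $u$. Let an eligible slot *bid* the tuple (score, tie priority, source identity, source record), ordered lexicographically. An ineligible slot bids $-\infty$. A source appearing in several slots bids the largest of their bids. Write $S_h(u)$ for the set of distinct sources of head $h$, and $Y_j$ for the record of source $j$. The new record then has the form
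$$\phi\Big(u,\ \max_{j\in S_1(u)}\mathrm{bid}_{1,u,j}(Y_j),\ \dots,\ \max_{j\in S_H(u)}\mathrm{bid}_{H,u,j}(Y_j)\Big),\tag{1}$$
where an empty maximum is $-\infty$. Encoder layers have this form too.

Let $q_s$ be the largest value of $|S_h(u)|$ over the rows and heads at stage $s$ of a run. It may depend on the input. Each stage has at most $An$ available records, for a constant $A$. Together with Definition 2, this gives
$$q_s\le An,\qquad \sum_s q_s\le\sum_s\max_i a_{si}\le\frac{\kappa C}{a_0m}.\tag{2}$$
The lower bounds use nothing about updates or costs beyond (1) and (2).

## 4 THE FRONTIER FOR ARBITRARY RETAINED STATE

### 4.1 THE TRADE-OFF

**Theorem 3 (Frontier).** *Fix architecture caps that allow one layer, two heads, and a sufficiently large constant width and precision coefficient. There is a constant $K_0$ such that, for $B\ge K_0n$, integers $1\le\kappa\le M\le n$, and every $1\le\beta\le\infty$,*
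$$R^*_{\beta,\kappa}(n,B;M)=\Theta\left(\frac nM+\max\left\{\frac{\log n}{\log\log n},\ \frac{\log n}{\log(2+\log(2+\kappa B/n))}\right\}\right).$$
*An exact deterministic loop attains the upper bound. The constants are independent of $n,B,M,\kappa$, and $\beta$.*

For fixed finite $\beta$, this is Theorem 8 of the source paper, with threshold $\beta_*=1$. We take $K_0\ge16$ and write
$$\Lambda=\min\{n,\kappa B/n\},\qquad T=\frac nM+\frac{\log n}{\log\log\Lambda}.\tag{3}$$
Since $\log(2+\log(2+z))=\Theta(\log\log z)$ for $z\ge16$, the theorem says that the optimum is $\Theta(T)$.

The reason for the lower bound is as follows. Reading the input forces $m\bar R=\Omega(n)$. By (2), a typical stage can then afford only $q_s=O(\Lambda)$. Such a stage multiplies degree by $(\log\Lambda)^{O(1)}$, whereas parity requires degree $\Omega(\sqrt n)$. The appendices give the complete proof.

### 4.2 WHAT NUMERICAL STATE BUYS

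The cases $\beta=1$ and $\beta=\infty$ have the same order, so full numerical records save at most a constant factor in calls. Appendix E.5 of the source paper asks about $\beta=\infty$, $M=n$, $\kappa=1$, and $B=Kn\log n$. It leaves the optimum between $\log n/\log\log n$ and $\log n/\log\log\log n$. Theorem 3 shows that it is $\Theta(\log n/\log\log\log n)$.

## 5 DISCUSSION

The frontier depends only on the logarithm of the complexity measure used to prove it. Losing a cube at each stage, a square root for parity, and a polylogarithmic factor overall therefore affects only constants. This is why elementary polynomial estimates can replace the sharp theory of bounded-depth formulas. The argument does require each head to select a maximum. Averaging attention can count, and Lemma 11 does not apply to it.

## AI USE DISCLOSURE

An AI system developed and wrote this paper. The proofs have not been checked by a proof assistant, and no claim relies on computation.

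## GUIDE TO THE APPENDICES

Appendix A proves the capacity bound, and Appendix B gives the construction. Appendices C.1–C.3 develop the degree argument. These three parts are independent of one another, and Appendix C.4 combines them.

## A THE CAPACITY BOUND

### A.1 MAKING THE ENCODER LOCAL

A *$c$-junta* is a function of at most $c$ input bits. Call a function *$c$-fixable* if, on every subcube, it can be made constant by fixing at most $c$ further bits. Every $c$-junta is $c$-fixable, and both properties survive restriction to a subcube.

**Lemma 4 (Updates are fixable).** *If all records available to an update (1) are $c$-juntas on a cube, then its result is $(1+d_0+H)c$-fixable on that cube.*

*Proof.* Given a subcube, fix the bits on which the context depends. This determines the source sets and bid maps. For each head in turn, take the largest bid that any of its sources can attain on the current subcube, and fix that source's bits so that it does. The head's maximum is now constant. □

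**Lemma 5 (Simultaneous localization).** *For all constants $c,K\ge1$ there are constants $\alpha,c_1>0$ such that any $KN$ functions on $\{0,1\}^N$, each $c$-fixable, are $c_1$-juntas on a common subcube of dimension at least $\alpha N$.*

*Proof.* Choose $p\in(0,1)$ with $\theta=(1-2^{-c})(1+p)^c<1$. Let the restriction $\rho$ independently leave each bit free with probability $p$ and otherwise fix it uniformly. Let $V\le N$ be the supremum, over $c$-fixable functions $f$ of at most $N$ bits, of the expected number of bits on which $f|_\rho$ depends.

Given such an $f$, choose a set $S$ of $s\le c$ bits and an assignment $\sigma_0$ to $S$ that makes $f$ constant. If $f|_\rho$ depends on a bit outside $S$, then so does $(f|_\sigma)|_\rho$ for some assignment $\sigma\ne\sigma_0$ to $S$ that is consistent with $\rho$. Each $\sigma$ is consistent with probability $((1+p)/2)^s$, independently of $\rho$ outside $S$, and each $f|_\sigma$ is $c$-fixable. Since $(2^s-1)((1+p)/2)^s\le\theta$, we obtain
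$$V\le c+\theta V,\qquad\text{so}\qquad V\le V_0:=\frac c{1-\theta}.$$

Put $c_1=2cKV_0/p$. Call one of the given functions *bad* if it depends on more than $c_1$ bits under $\rho$. By Markov's inequality,
$$\mathbb E\big[\#\text{free bits}-c\cdot\#\text{bad functions}\big]\ge pN-cKNV_0/c_1=pN/2.$$
Choose a restriction attaining at least this value. Then make the bad functions constant one at a time, fixing at most $c$ bits for each. At least $pN/2$ bits stay free. □

### A.2 COUNTING INPUT READS

**Proposition 6 (Capacity).** *Every parity loop with $m$ rows satisfies $m(1+\bar R)=\Omega(n)$.*

*Proof.* The input embeddings are 1-juntas. Apply Lemmas 4 and 5 to the $O(n)$ activations of each encoder layer in turn. There are boundedly many layers, so we obtain a subcube of dimension $N=\Omega(n)$ on which all frozen and initial records are $c$-juntas, for a constant $c$. The encoder is deterministic, so this subcube does not depend on the tape.

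Draw $x$ uniformly from the subcube and draw the tape. We simulate the loop by reading bits of $x$, determining the $m$ initial records and then each updated record in order. Let $Q$ be the subcube consistent with the bits read so far. Conditionally on the tape and those bits, $x$ is uniform on $Q$. We maintain that every record already determined is constant on $Q$, and hence so is each stopping decision.

By Lemma 4, the next record is $c'$-fixable on $Q$, where $c'=(1+d_0+H)c$. An *attempt* chooses an assignment to at most $c'$ bits that would make this record constant, and reads those bits. If they match the assignment, the attempt succeeds and we move on. Otherwise we make another attempt on the smaller subcube.

Each attempt succeeds with conditional probability at least $2^{-c'}$, and a run has at most $m(1+LR)$ successes. The expected number of attempts is thus at most $2^{c'}m(1+L\bar R)$.

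At the end, the answer is constant on $Q$. If any bit is unread, the answer is wrong with conditional probability $1/2$. All $N$ bits are therefore read with probability at least $1-2\delta$, and
$$(1-2\delta)N\le c'2^{c'}m(1+L\bar R).\qquad\square$$

## B A MATCHING CONSTRUCTION

**Lemma 7 (A parity circuit of linear size).** *For $k\ge1$ and $b\ge2$, parity of $k$ bits has a NOR circuit with at most $10k$ wires, at most $10k$ gates, fan-in at most $2^b$, and depth at most $3(b+\lceil\log_bk\rceil)$. For $k=1$ it has no gates.*

*Proof.* A *module* computes the parity of $r\ge2$ bits in depth three. It negates each bit, recognizes each even-weight pattern by a NOR of $r$ literals, and takes the NOR of these $2^{r-1}$ indicators. It has $r+(r+1)2^{r-1}\le(r-1)2^{r+1}$ wires and reduces the number of bits by $r-1$.

Combine bits in pairs for $b$ rounds, leaving $\lceil k/2^b\rceil$ bits. Then combine them in groups of $b$, allowing one smaller group per round, until one bit remains. Singletons pass through unchanged. The first phase uses at most $8k$ wires. The second removes fewer than $k/2^b$ bits at a cost of at most $2^{b+1}$ wires each, so it uses at most $2k$. Every gate has an incoming wire. □

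**Proposition 8 (Upper bound).** *Under the hypotheses of Theorem 3, an exact deterministic admitted loop with payload 1 computes parity in $O(T)$ calls, with at most $M$ rows, imbalance at most $\kappa$, and work at most $B$.*

*Proof.*

**Parameters.** With $\Lambda$ and $T$ as in (3), apply Lemma 7 to
$$b=\big\lfloor\sqrt{\log\Lambda}\big\rfloor,\qquad k=\max\{1,\lfloor n/(11T)\rfloor\}.$$
Since $16\le\Lambda\le n$, we have $b\ge2$, $2^b\le\sqrt\Lambda$, $\log b=\Theta(\log\log\Lambda)$, and $b\log b\le\log n$. The circuit thus has depth $h=O(\log n/\log b)=O(T)$.

Use one *accumulator* row for each of the $k$ circuit inputs and one row for each gate. Run for $R=\lceil n/k\rceil+h$ calls. As $k\ge n/(22T)$, we have $R=O(T)$. If $k=1$, then $m=1$ and $R=n$. Otherwise $m\le11k\le n/T\le M$. In both cases $m\le M$ and $mR=O(n)$.

**The shared block.** The frozen records are $(x_j,j,j^2)$ for $1\le j\le n+1$, with the padding bit $x_{n+1}=0$. A row holds a bit $v$, initially zero, a flag $g$ that is one exactly at gates, a clock, and a cursor $p$. Initially $p=i$ at accumulator $i\in\{1,\dots,k\}$, and $p=1$ at gates.

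The first head gathers $y=x_{\min\{p,n+1\}}$. The second scans a fixed list of rows, using their bits as both scores and values, and so returns their OR, $z$. A gate lists its inputs, and an accumulator lists itself. Every row then advances its clock and performs
$$v\leftarrow\mathrm{ReLU}(v-y-g)+\mathrm{ReLU}(y-v-g)+\mathrm{ReLU}(g-z),\qquad p\leftarrow p+k.$$
The new bit is $v\oplus y$ at an accumulator and $1-z$ at a gate. The old $v$ and the scratch values $y,z$ are nonnegative, so the same residual layer erases them by subtracting their ReLUs. The new bit is then the only input-dependent field.

After $\lceil n/k\rceil$ calls, the accumulators permanently hold the parities of the $k$ residue classes of input positions. By induction, a gate at height $t$ is permanently correct $t$ calls later. The output row halts when its clock reaches $R$ and reports its bit.

**Imbalance.** Pad each scan list to length at least $\lceil2^b/\kappa\rceil$ by repeating its last entry. This does not change $z$. All charges lie between $2+2^b/\kappa$ and $2+2^b$, so the imbalance is at most $\kappa$.

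**Work and storage.** Only the unpadded lists are stored: slot $t$ of a list of length $\ell$ reads entry $\min\{t,\ell\}$. These lists have total length $O(m)$, so preparation and storage take $O(n)$ word operations and words. All parameters, cursors, and scores are integers of magnitude $O(n^2)$, so $O(\log n)$-bit words suffice.

A call costs $O(m(1+2^b/\kappa))$. Since $mR=O(n)$ and $2^b/\kappa\le\sqrt{B/n}$, the total work is at most $K_1\sqrt{nB}$ for a constant $K_1$. This is at most $B$ once $K_0\ge K_1^2$. □

## C DIRECT PROOF OF THE FRONTIER

### C.1 THE DEGREE OF A RECORD

All polynomials are over $\mathbb F_3$. A *decision tree* here may query any finite-valued function of $x$ at a node and branch on its value.

**Definition 9 (Indicator degree).** For a finite-valued function $g$ on $\{0,1\}^n$, put
$$\Delta(g)=\max_v\deg\mathbf 1[g=v].$$
For $f$ defined on $X\subseteq\{0,1\}^n$, let $D_X(f)$ be the least $d$ for which some random function $\tilde f$ on the whole cube, with the same codomain, always has $\Delta(\tilde f)\le d$ and satisfies
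$$\Pr[\tilde f(x)\ne f(x)]\le1/3\quad\text{for every }x\in X.$$
We omit $X$ when it is the whole cube.

We use three elementary facts.

(a) A decision tree of depth $t$ whose queries have $\Delta\le d$ computes a function with $\Delta\le td$. Indeed, the indicator of a leaf is a product of at most $t$ query indicators, and the indicator of an output is a sum over leaves. In particular, applying a map to the value of a function increases neither $\Delta$ nor $D_X$. Shrinking $X$ also cannot increase $D_X$.

(b) A polynomial $P$ of degree $d$ has $\Delta(P)\le2d$, because $\mathbf 1[P=v]=1-(P-v)^2$.

(c) If $D_X(f)\le d$, then error $\eta\le1/3$ on $X$ is attainable with $\Delta=O(d\log(1/\eta))$. Take the most frequent value among $O(\log(1/\eta))$ independent copies, and apply the Chernoff bound and (a).

**Lemma 10 (Adaptive composition).** *Let a decision tree of depth $t\ge1$ compute $f$ on $X$. Suppose the query $f_w$ at each node $w$ satisfies $D_{X_w}(f_w)\le d$, where $X_w$ is the set of inputs in $X$ that reach $w$. Then $D_X(f)=O(dt\log(2t))$.*

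*Proof.* By (c), replace each query with an approximation of error $1/(3t)$ on $X_w$. Output a default value if an answer has no branch. Fact (a) gives the degree bound. For a fixed $x\in X$, the result is correct whenever the at most $t$ queries on the true path of $x$ are answered correctly. This has probability at least $2/3$. □

**Lemma 11 (Degree of a maximum).** *If $f_1,\dots,f_q$ take values in a totally ordered set and each has $D_X(f_j)\le d$, then*
$$D_X\big(\max_jf_j\big)=O\big(d\log^3(2+q)\big).$$

*Proof.* Put $\ell=\lceil\log_3(6q)\rceil$. By (c), choose approximations $\tilde f_j$ with error $1/(6q)$ and $\Delta(\tilde f_j)\le d'=O(\ell d)$.

Let $c_{jk}$ be the indicator that $(\tilde f_k,k)>(\tilde f_j,j)$ lexicographically. It has degree at most $2d'$ by (a). On each input, exactly one index $j$, the *winner*, has $c_{jk}=0$ for all $k$. Draw fresh independent uniform coefficients $r_{tk}\in\mathbb F_3$ and set
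$$w_j=\prod_{t=1}^{\ell}\Big(1-\Big(\sum_{k=1}^q r_{tk}c_{jk}\Big)^2\Big),\qquad\deg w_j\le4\ell d'.$$
Fix $x\in X$ and the approximations. The winner has $w_j(x)=1$. For any other $j$, the $\ell$ sums are independent and uniform, so $w_j(x)=0$ except with probability $3^{-\ell}\le1/(6q)$. Hence, with probability at least $5/6$, the polynomials
$$P_t=\sum_{j=1}^q(\text{the $t$-th ternary digit of }j)\,w_j,\qquad t=1,\dots,\ell,$$
spell out the winner's index at $x$.

Query $P_1,\dots,P_\ell$, and then query and return the $\tilde f_j$ that they name, using $j=1$ if the index is out of range. By (a) and (b), this function has $\Delta\le(\ell+1)\cdot8\ell d'=O(\ell^3d)$. It errs only if some $\tilde f_j(x)$ is wrong or the winner is misidentified. Each event has probability at most $1/6$. □

### C.2 THE DEGREE OF A LOOP

Fix the tape. Suppose that all records available to an update (1) have $D_X\le d$, and that on $X$ each head has at most $q$ sources. A decision tree of depth $1+d_0+H$ computes the update by querying the context records and then the $H$ maxima. Once the context is known, each maximum ranges over a fixed set of at most $q$ bids, and each bid is a function of one record. Lemmas 10 and 11 therefore give a constant $C_1\ge1$ such that
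$$D_X(\text{new record})\le C_1\log^3(2+q)\,d.\tag{4}$$

**Proposition 12 (Degree of a truncated loop).** *Fix a tape, an integer $J\ge1$, and a real $q\ge16$. Let $F(x)$ be the loop's answer if it halts within $J$ stages with $\sum_sq_s\le Jq$, and let $F(x)=0$ otherwise. Then*
$$D(F)\le(\log n)^{O(1)}(\log q)^{O(J)}.$$

*Proof.* Apply (4), with at most $An$ sources, to each of the boundedly many encoder layers. With Lemma 10, this shows that all frozen and initial records have $D\le d_{\rm enc}=(\log n)^{O(1)}$.

For a sequence $\tau=(t_1,\dots,t_s)$ of nonnegative integers, let $X_\tau$ be the set of inputs on which the loop executes at least $s$ stages and $(q_1,\dots,q_s)=\tau$. Extending $\tau$ shrinks $X_\tau$. By induction using (4), every record present after stage $s$, including the frozen ones, satisfies
$$D_{X_\tau}\le d_{\rm enc}\prod_{j\le s}C_1\log^3(2+t_j).$$
Call $\tau$ *affordable* if $s\le J$ and $\sum_jt_j\le Jq$. Pad such a sequence with zeros to length $J$. The AM–GM inequality and concavity of the logarithm give $\prod_{j\le J}\log(2+t_j)\le(\log(2+q))^J$. For affordable $\tau$, the displayed bound is thus at most
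$$d_*=d_{\rm enc}\big(C_1\log^3(2+q)\big)^J.$$

We compute $F$ by a decision tree that discovers $\tau$ one entry at a time, starting from the empty sequence. At an affordable $\tau$ of length $s$, it makes up to two queries.

1. It asks whether the loop halts now, and with what answer. If the loop halts, the tree outputs that answer. This query is a function of boundedly many records, so it has $D_{X_\tau}=O(d_*)$ by Lemma 10.
2. Otherwise it asks for $q_{s+1}$. This is a maximum, over $m\le n$ rows, of a function of each row's context. By Lemmas 10 and 11, it has $D_{X'}=O(d_*\log^3n)$ on the set $X'\subseteq X_\tau$ of inputs that continue. The tree moves to $(\tau,q_{s+1})$ if that sequence is affordable, and outputs $0$ if not.

The inputs reaching $\tau$ are exactly those in $X_\tau$, and the depth is at most $2(J+1)$. Lemma 10 gives $D(F)=O(J\log(2J)\,d_*\log^3n)$, which has the claimed form. □

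### C.3 PARITY AND DEGREE

We include Smolensky's argument for completeness.

**Lemma 13 (Smolensky, 1987).** *If a polynomial $P$ of degree $d$ over $\mathbb F_3$ equals parity on at least a fraction $1/2+\varepsilon$ of $\{0,1\}^n$, then $d+1\ge\varepsilon\sqrt n$.*

*Proof.* Let $G$ be the set of agreement. Put $y_i=1-2x_i\in\{\pm1\}$ and $y_S=\prod_{i\in S}y_i$. These monomials span all functions $G\to\mathbb F_3$. On $G$ we have $y_{[n]}=1-2P$, and hence $y_S=(1-2P)\,y_{[n]\setminus S}$. Use this identity whenever $|S|>n/2$, and reduce by $y_i^2=1$. It follows that the monomials of degree at most $n/2+d$ already span. Since every $\binom nj$ is at most $2^n/\sqrt n$,
$$|G|\le\sum_{j\le n/2+d}\binom nj\le2^n\Big(\frac12+\frac{d+1}{\sqrt n}\Big).\qquad\square$$

### C.4 PROOF OF THEOREM 3

Proposition 8 gives the upper bound for every $\beta\ge1$. For the lower bound, take any parity loop with $m\le M$ rows, imbalance at most $\kappa$, expected work at most $B$, and $\bar R<\infty$. Set
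$$\varepsilon=\frac{1/2-\delta}4,\qquad J=\left\lceil\frac{L(1+\bar R)}\varepsilon\right\rceil,\qquad q=16+\min\left\{An,\ \frac{\kappa B}{a_0\varepsilon mJ}\right\}.$$
Proposition 6 gives $mJ=\Omega(n)$, so $q=O(\Lambda)$.

On every input, Markov's inequality shows that, with probability at least $1-2\varepsilon$, the run uses at most $J$ stages and at most $B/\varepsilon$ work. By (2), such a run has $\sum_sq_s\le Jq$. Averaging over tapes, we can fix one for which the function $F$ of Proposition 12 equals parity on at least a fraction $1-\delta-2\varepsilon$ of the cube.

Approximate $F$ with error $\varepsilon$ using (c), and fix the randomness by averaging again. The resulting Boolean function is a polynomial of degree $O(D(F))$. It equals parity on at least a fraction $1-\delta-3\varepsilon=1/2+\varepsilon$ of the cube. Lemma 13 and Proposition 12 now yield
$$\Omega(\sqrt n)\le D(F)\le(\log n)^{O(1)}(\log\Lambda)^{O(J)}.$$
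Taking logarithms and using $J=O(1+\bar R)$, we obtain
$$1+\bar R=\Omega\left(\frac{\log n}{\log\log\Lambda}\right).$$
Proposition 6 also gives $1+\bar R=\Omega(n/M)$, so $1+\bar R=\Omega(T)$. Finally, $T\ge\log n/\log\log n$ tends to infinity, and therefore $\bar R=\Omega(T)$. □
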